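# One first-order method for all separable exterior penalties in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function is maximized over a bounded convex set with a known projection, subject to consistent convex constraints $f_j\le 0$, which may be nonlinear and nonsmooth. We give a randomized method that is told neither a penalty function nor penalty coefficients. For all convex exterior penalties $\sum_j\varphi_j(f_j)$ at once, its output satisfies the estimate relative to the constrained optimum that an optimal gradient method guarantees for that penalty. Smoothness is measured on a neighbourhood of the set. The constraints are accessed through values and Jacobian–vector products, and the number of calls grows only by a polylogarithmic factor, independent of their scale. The remaining arithmetic is nearly linear per call when only the coefficients of given penalty terms are free, and polynomial when the shapes $\varphi_j$ are free as well.

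---

The penalty method replaces the problem

$$f^*=\max\{f_0(x): x\in M,\ f_j(x)\le 0,\ j=1,\dots,m\}$$

by the problem

$$\max_{x\in M}\,[f_0(x)-\Phi(x)],$$

where $\Phi\ge0$ is convex and vanishes at feasible points. An $\varepsilon$-optimal point $\bar x$ of the second problem satisfies

$$f_0(\bar x)-\Phi(\bar x)\ge f^*-\varepsilon. \tag{1}$$

When multipliers exist, estimates of the error and of the constraint violation follow from (1). This note concerns the cost of not knowing which $\Phi$ to take.

Eremin [1] gave each constraint its own coefficient $K_j$. He proved that the quadratic penalty changes the optimal value by at most $\sum u_j^2/4K_j$, and that the linear penalty is exact when $K_j>u_j$ (see also [2]). A good choice thus depends on the unknown multipliers $u_j$, while larger coefficients make the penalized problem harder. In practice one uses updating rules [3] or equilibration heuristics [4]. The complexity bounds in [5, 6] apply once the penalty has been fixed. The methods in [7, 8] adapt to the smoothness of the Lagrangian, but they either solve a subproblem containing the whole Jacobian at each step or pay for the size of the Jacobian and multipliers in a norm fixed beforehand. Results that remove a bad scaling are known for linear data. A row scaling that nearly attains the best condition number $\kappa$ can be computed with $\tilde O(\kappa^{3/2})$ matrix–vector products [9], and packing and covering programs admit accelerated width-independent methods [10].

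We show that for arbitrary convex constraints the choice costs only a polylogarithmic factor in oracle calls. One point satisfies (1) for every separable penalty whose optimal-rate bound after $T$ steps is at most $\varepsilon$. Theorem 1 treats all coefficient vectors, and Theorem 2 all shapes.

Three ingredients are borrowed. The outer iteration is Nesterov's acceleration in the form of [11], with nonsmoothness handled as in [6, 12]. The potential resembles those of parameter-free online learning [13]. The lemma adapts the spectral filter of robust statistics and its trace-power analysis [14, 15]. What we add is an accounting of tolerated violations that can be charged to every penalty simultaneously, although the Jacobian changes at each step.

**I. Problem C.** Find $f^*$ and a point attaining it. Here $M\subset\mathbb R^n$ is closed and convex, of diameter at most $R$. A point of $M$ and the Euclidean projection $\Pi$ onto $M$ are available. The function $f_0$ is concave and $f_1,\dots,f_m$ are convex, all finite on $\mathbb R^n$. We assume feasibility and fix an optimal point $x^*$. A linear equation counts as two inequalities.

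An *evaluation* at $x$ returns the values $f_j(x)$ and a supergradient $g_0$ of $f_0$, and fixes subgradients $g_j$ of the $f_j$. A *product* is one application of $d\mapsto((g_j,d))_j$ or of $v\mapsto\sum v_jg_j$. We use exact real arithmetic and Gaussian sampling, and write $a_+=\max(a,0)$.

Let $D=\{x:\operatorname{dist}(x,M)\le R\}$. For a penalty $\Phi$ put $F=f_0-\Phi$ and

$$\omega(r)=\sup\{2F(x)-F(x+d)-F(x-d):\ x\pm d\in D,\ \|d\|\le r\},$$

$$E_T(\Phi)=T\,\omega(RT^{-3/2}).$$

If the supergradients of $F$ are Hölder continuous on $D$, with exponent $\alpha\in[0,1]$ and constant $L$, then

$$E_T(\Phi)\le LR^{1+\alpha}\,T^{-(1+3\alpha)/2}.$$

Up to a constant, this is the error bound of an optimal method after $T$ steps on the known function $F$ [6, 16]. It equals $LR^2/T^2$ in the smooth case and $LR/\sqrt T$ in the nonsmooth case.

We shall use

$$\omega(jr)\le j^2\omega(r)\quad(j=1,2,\dots),\qquad \omega(\tau r)\le\tau\omega(r)\quad(0\le\tau\le1). \tag{2}$$

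The first holds because a second difference with step $jd$ is a sum of $j^2$ second differences with step $d$ on the same segment. The second follows from concavity.

**Problem C₁.** Let $h_1,\dots,h_N$ be nonnegative convex functions on $\mathbb R^n$ that vanish at the feasible points of C and are accessed by evaluations and products. Satisfy (1) for the penalties

$$\Phi_K=\sum_i K_ih_i,\qquad K\ge0.$$

The list $(f_j)_+^2,\ (f_j)_+$ includes both penalties of [1]. Put $\ell=\log_2(2nNT/\delta)$.

**Theorem 1.** *There are an absolute constant $C_0$ and a randomized method which, given $R$, an integer $T\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$, returns $\bar x\in M$ such that:*

1) *it uses $2T$ evaluations, $T$ projections, $O(T\ell^5)$ products and $O((n+N)T\ell^5)$ further operations;*

2) *with probability at least $1-\delta$, inequality (1) holds simultaneously for all $\Phi_K$ with $E_T(\Phi_K)\le\varepsilon/(C_0\ell^6)$.*

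By (2), $E_{T'}\le\sqrt{T/T'}\,E_T$ for $T'\ge T$. Hence a *lengthened run* of $O(T\ell^{12})$ iterations covers all penalties with $E_T\le\varepsilon$.

We describe the method after scaling $x$ so that $R=1$. Set

$$A_t=\frac{t(t+1)}2,\quad p=\lceil\log_2(48NT^3)\rceil,\quad \beta=\frac1{6NT},\quad\lambda=\frac1{8\beta p^2},\quad\gamma=\frac2{\varepsilon A_T}.$$

**Lemma.** *Let $b_1,\dots,b_N\in\mathbb R^n$ be accessible by products, and let $0\le P_i\le T^{3p}$. With $O(\ell^5)$ products and $O((n+N)\ell^5)$ operations one can compute numbers $\sigma_i,\bar P_i$ such that, with probability at least $1-\delta/T$, we have $\sigma_i=(Yb_i,b_i)$ for a matrix $Y\succeq0$, and:*

a) $P_i(1-\sigma_i)_+\le\bar P_i\le P_i$;

b) $\sum_i\bar P_i(b_i,d)^2\le\lambda\|d\|^2$ *for all $d$;*

c) $\operatorname{tr}Y\le 1/T+O(\ell^3)\,W/\lambda$, *where* $W=\sum_i[\bar P_i-P_i(1-\sigma_i)_+]$.

The lemma is proved after the theorem. The method keeps an *allowance* $V_i$ for each term, initially zero. Start with $y_0=z_0\in M$. Iteration $t=1,\dots,T$ is as follows.

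1. Evaluate at $x_t=(A_{t-1}y_{t-1}+tz_{t-1})/A_t$. Let $g_i$ be the subgradient of $h_i$, replaced by zero if $h_i(x_t)=0$. Put $\theta_i=A_th_i(x_t)$ and $b_i=tg_i/\theta_i$, with $b_i=0$ if $\theta_i=0$.

2. Put $V_i'=V_i+T^{-3}\theta_i$. Let $P_i=(\theta_i/V_i')^p$ if $\theta_i>V_i'$, and $P_i=0$ otherwise. Apply the lemma, and denote its $Y,W$ by $Y_t,W_t$.

3. Put
$$z_t=\Pi\Big(z_{t-1}+\gamma tg_0-\beta p\sum_i\bar P_ib_i\Big),\qquad y_t=\frac{A_{t-1}y_{t-1}+tz_t}{A_t}.$$

4. Evaluate at $y_t$. With $\Delta_t=z_t-z_{t-1}$ and $s_i=(b_i,\Delta_t)$, put
$$U_i=V_i'+\theta_i\min(1,2\sigma_i),\qquad \eta_i=A_th_i(y_t)-\theta_i\big(1+\min(s_i,1/p)\big),$$
and replace $V_i$ by $U_i+\eta_i$.

The output is $\bar x=y_T$. Multiplying the $h_i$ by positive constants does not change the iterates.

*Proof of Theorem 1.* Assertion 1) follows from the lemma. With probability at least $1-\delta$ all $T$ applications of the lemma succeed. On this event the rest of the argument is deterministic. Fix $\Phi=\Phi_K$ as in 2), take $C_0\ge128$, and put $\Lambda=T^2E_T(\Phi)$.

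*Consequences of the bound on $E_T$.* By (2),

$$\omega(r)\le2\Lambda(T^{-3}+r^2).$$

Since $\Phi$ and $-f_0$ are convex, $\omega$ bounds the second differences of each separately. It therefore bounds the error at $x+d$ of a supporting linearization of either function at $x\in M$, when $\|d\|\le1$. We have $y_t-x_t=t\Delta_t/A_t$, $A_t\le T^2$ and $t^2\le2A_t$, so

$$A_t\,\omega(\|y_t-x_t\|)\le4\Lambda(1/T+\|\Delta_t\|^2). \tag{3}$$

A second difference centred at $x^*$ gives

$$\Phi(x)\le\omega(1)\le4\Lambda\qquad(x\in M). \tag{4}$$

At $x=x_t$, convexity and nonnegativity give

$$h_i(x+d)+h_i(x-d)-2h_i(x)\ge\big(|(g_i,d)|-h_i(x)\big)_+ .$$

For $\|d\|\le1$, the sum of the right sides with weights $K_i$ is thus at most $\omega(\|d\|)$. For $\|d\|>1$, applying this to $d/\|d\|$ and using (4) gives $\sum K_i|(g_i,d)|\le8\Lambda\|d\|$. In both cases the weighted sum is at most $2\Lambda T^{-3}+8\Lambda\|d\|^2$.

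Replace $d$ by $td/A_t$ and multiply by $A_t$. For $a_i=K_i\theta_i$ and all $d$ we obtain, together with (4),

$$\sum_ia_i\big(|(b_i,d)|-1\big)_+\le16\Lambda(1/T+\|d\|^2),\qquad \sum_ia_i\le4\Lambda T^2. \tag{5}$$

*The potential.* Convexity gives $A_th_i(y_t)\ge\theta_i(1+s_i)$. Hence $\eta_i\ge0$ and the allowances never decrease. Using their values after iteration $t$, define

$$\Psi_t=\sum_i\big(A_th_i(y_t)/V_i\big)^p,\qquad\Psi_0=0.$$

A zero denominator occurs only with a zero numerator, and such a term counts as zero.

Suppose $P_i>0$, and put $\rho_i=A_{t-1}h_i(y_{t-1})/\theta_i$. The linearization of $h_i$ at $x_t$ is at most $h_i(y_{t-1})$ at $y_{t-1}$ and at most $0$ at $x^*$. Since $A_tx_t=A_{t-1}y_{t-1}+tz_{t-1}$, this gives $1\le\rho_i+(b_i,z_{t-1}-x^*)$. Bernoulli's inequality yields

$$1\le\rho_i^p+p(b_i,z_{t-1}-x^*).$$

Moreover, $\bar P_i\rho_i^p\le P_i\rho_i^p$, which is at most the $i$-th term of $\Psi_{t-1}$. Therefore

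$$\sum_i\bar P_i\le\Psi_{t-1}+p\sum_i\bar P_i(b_i,z_{t-1}-x^*). \tag{6}$$

Write $P_i^-=P_i(1-\sigma_i)_+$. For $\theta_i>0$ we claim that

$$(\theta_i/U_i)^p\le\max(1,P_i^-).$$

If $\theta_i\le V_i'$ or $\sigma_i\ge1/2$, then $U_i\ge\theta_i$. Otherwise $U_i\ge V_i'(1+2\sigma_i)$ and $(1+2\sigma_i)^{-p}\le1-\sigma_i$. This proves the claim.

With $s_i'=\min(s_i,1/p)$, we have

$$\frac{A_th_i(y_t)}{U_i+\eta_i}=\frac{\theta_i(1+s_i')+\eta_i}{U_i+\eta_i}\le\max\Big(1,\frac{\theta_i}{U_i}e^{s_i'}\Big).$$

For every real $u$, $e^{\min(u,1)}\le\min(3,\,1+u+u^2)$. Thus the $i$-th term of $\Psi_t$ is at most $3+P_i^-(1+ps_i+p^2s_i^2)$. This also holds when $\theta_i=0$, since the term is then at most $1$. As $1+u+u^2\ge3/4$,

$$\Psi_t\le3N+\sum_i\bar P_i(1+ps_i+p^2s_i^2)-\tfrac34W_t .$$

By (6) and b),

$$\Psi_t\le\Psi_{t-1}+3N+p\sum_i\bar P_i(b_i,z_t-x^*)+p^2\lambda\|\Delta_t\|^2-\tfrac34W_t. \tag{7}$$

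Put $J_t=A_t(f^*-f_0(y_t))$. Linearizing $f_0$ at $x_t$ and using concavity and (3), we get

$$J_t\le J_{t-1}-t(g_0,z_t-x^*)+4\Lambda(1/T+\|\Delta_t\|^2). \tag{8}$$

The projection in step 3 satisfies

$$\Big(\beta p\sum_i\bar P_ib_i-\gamma tg_0,\ z_t-x^*\Big)\le\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2-\tfrac12\|\Delta_t\|^2. \tag{9}$$

Add $\beta$ times (7), $\gamma$ times (8), and (9), and sum over $t$. Here $3N\beta T=1/2$, $\beta p^2\lambda=1/8$ and $4\gamma\Lambda\le16E_T(\Phi)/\varepsilon\le1/8$. The result is

$$\beta\Psi_T+\gamma J_T+\tfrac14\sum_t\|\Delta_t\|^2+\tfrac34\beta\sum_tW_t\le\tfrac98 .$$

Let $S=(f_0(\bar x)-f^*+\varepsilon)/\varepsilon$, so that $\gamma J_T=2-2S$. Then

$$1+\beta\Psi_T+\sum_t\|\Delta_t\|^2+\beta\sum_tW_t\le8S. \tag{10}$$

We must prove $\Phi(\bar x)\le\varepsilon S$. If $S\ge T^2$, this follows from (4). Otherwise (10) gives $\Psi_T\le48NT^3\le2^p$, and so

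$$A_T\Phi(\bar x)\le2\sum_iK_iV_i. \tag{11}$$

*The total allowance.* Iteration $t$ increases $\sum K_iV_i$ by

$$T^{-3}\sum_ia_i+\sum_iK_i\eta_i+\sum_ia_i\min(1,2\sigma_i).$$

The first sum is at most $4\Lambda/T$ by (5). For the second, write

$$\eta_i=[A_th_i(y_t)-\theta_i(1+s_i)]+\theta_i(ps_i-1)_+/p.$$

Then (3), and (5) with $d=p\Delta_t$, give

$$\sum_iK_i\eta_i\le20p\Lambda(1/T+\|\Delta_t\|^2).$$

For the third, fix $\tau\in(0,1]$ and let $d$ be a centred Gaussian vector with covariance $2\pi Y_t/\tau$. Then $\mathbb E|(b_i,d)|=2\sqrt{\sigma_i/\tau}$. Taking expectations in (5) and using Jensen's inequality,

$$\sum_{i:\ \sigma_i\ge\tau}a_i\le16\Lambda\big(1/T+2\pi\operatorname{tr}Y_t/\tau\big).$$

Integrate over $T^{-3}\le\tau\le1$, and use the bound on $\sum a_i$ for smaller $\tau$. This gives

$$\sum_ia_i\min(1,\sigma_i)\le20\Lambda/T+96\pi\Lambda\ln T\cdot\operatorname{tr}Y_t .$$

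By c), $\operatorname{tr}Y_t\le1/T+O(\ell^5)\beta W_t$. Summing the three estimates over $t$ and using (10), we find $\sum K_iV_i=O(\ell^6\Lambda S)$. By (11), $\Phi(\bar x)=O(\ell^6E_T(\Phi)S)$. This is at most $\varepsilon S$ when $C_0$ is large enough. The theorem is proved.

*Proof of the lemma.* Put $q=\lceil\log_22n\rceil$, $k=\lceil C_1\ell^3\rceil$ and $\lambda_0=\lambda/(8(k+1))$, where $C_1$ is a large absolute constant.

A *probe* of $H\succeq0$ is the average $Z$ of $\nu$ matrices $(H^{1/2}\zeta)(H^{1/2}\zeta)^{\mathsf T}$, formed from fresh standard Gaussian vectors $\zeta$ and stored in factored form. For a fixed vector $a$, the chi-square tail bounds give

$$\tfrac12(Ha,a)\le(Za,a)\le2(Ha,a) \tag{12}$$

except with probability $2e^{-\nu/16}$. We use at most $k+2$ probes, and give up if more are requested. With $\nu=O(\ell)$, except with probability $\delta/T$, every probe satisfies (12) for all $b_i$ and all coordinate vectors. Assume this event.

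First probe $H=I$, and put $X_0=Z/(T\operatorname{tr}Z)$ and $Q_i^0=P_i(1-(X_0b_i,b_i))_+$. By (12), $Q_i^0>0$ implies $\|b_i\|^2\le4nT$. Hence

$$\Big\|\sum_iQ_i^0b_ib_i^{\mathsf T}\Big\|\le4nNT^{3p+1}. \tag{13}$$

In round $r=1,2,\dots$, let $G=\sum Q_i^{r-1}b_ib_i^{\mathsf T}$ and probe $H=G^{2q}$. If $Z=0$, then $G=0$ and we stop. Otherwise put

$$\tau_i=(Zb_i,b_i)/\operatorname{tr}Z,\qquad\mu_r=\sum_iQ_i^{r-1}\tau_i .$$

By (12) and Hölder's inequality,

$$\|G\|\ge\mu_r\ge\frac{\operatorname{tr}G^{2q+1}}{4\operatorname{tr}G^{2q}}\ge\frac{\|G\|}{4n^{1/(2q+1)}}\ge\frac{\|G\|}8. \tag{14}$$

If $\mu_r\le\lambda_0$, stop. Otherwise sort the $\tau_i$ and solve the piecewise linear equation

$$\sum_iQ_i^{r-1}\tau_i(1-\xi_r\tau_i)_+=\mu_r/8$$

for $\xi_r>0$. Put $Q_i^r=Q_i^{r-1}(1-\xi_r\tau_i)_+$ and $X_r=\xi_rZ/\operatorname{tr}Z$. Since $\min(1,a)\ge a(1-a)_+$ for $a\ge0$,

$$\sum_i(Q_i^{r-1}-Q_i^r)\ge\xi_r\mu_r/8. \tag{15}$$

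Let $G'\preceq G$ be the matrix with weights $Q^r$. If $v$ is a unit eigenvector of $G'$ with eigenvalue $\chi$, then $(G^{2q}v,v)\ge(Gv,v)^{2q}\ge\chi^{2q}$. Together with (12) and the choice of $\xi_r$, this gives

$$\operatorname{tr}(G')^{2q+1}\le\operatorname{tr}(G'G^{2q})\le\tfrac12\operatorname{tr}G^{2q+1}.$$

A round that does not stop has $\|G\|>\lambda_0$. By (13), the number of such rounds is $O(\ell(\ell^2+\log k))$, which is at most $k$ for large $C_1$. Each round costs $O(\ell^2)$ products and $O((n+N)\ell^2)$ operations.

Let $Q$ be the last weight vector. Summing over the rounds that did not stop, define

$$Y=X_0+\sum_rX_r,\qquad \sigma_i=(Yb_i,b_i),\qquad\bar P=Q+\sum_r\frac{\lambda_0}{\mu_r}(Q^{r-1}-Q^r).$$

Since $\lambda_0<\mu_r$, we have $Q\le\bar P\le P$. Also $Q_i\ge P_i(1-\sigma_i)_+$, because $\prod(1-a_r)_+\ge(1-\sum a_r)_+$ for $a_r\ge0$. This proves a).

By (14), each of the at most $k+1$ summands of $\bar P$ contributes a matrix of norm at most $8\lambda_0$. This proves b).

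Finally, (15) gives $W\ge\lambda_0\sum_r\xi_r/8=\lambda_0(\operatorname{tr}Y-1/T)/8$. This proves c) and the lemma.

**II. Problem C₂.** Satisfy (1) for the *separable penalties*

$$\Phi(x)=\sum_{j=1}^m\varphi_j(f_j(x)),$$

where each $\varphi_j:\mathbb R\to\mathbb R$ is convex and vanishes on $(-\infty,0]$. No list of candidates and no bounds on the $f_j$ are given. Now put $\ell=\log_2(2nmT/\delta)$.

**Theorem 2.** *There are an absolute constant $C_2$ and a randomized method, with the same input parameters as in Theorem 1, which returns $\bar x\in M$ such that:*

1) *it uses $2T$ evaluations, $T$ projections, $O(T\ell^5)$ products and $O((n+m^2T^4)T\ell^5)$ further operations;*

2) *with probability at least $1-\delta$, inequality (1) holds simultaneously for all separable penalties with $E_T(\Phi)\le\varepsilon/(C_2\ell^6)$.*

*Proof.* Again let $R=1$. We run the preceding method on the functions $(f_j-\tau)_+$, choosing the nodes $\tau$ during the run. Initially constraint $j$ has the single node $0$ and the record $c_j=0$. Whenever an evaluation gives $f_j(x)>c_j$, divide $[c_j,f_j(x)]$ into $12mT^3$ equal parts. Add their right endpoints as nodes, with zero allowances, and replace $c_j$ by $f_j(x)$.

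At most $N=25m^2T^4$ functions arise. We use this $N$ from the start, padding the list with zero functions. A product for the list needs one product for the $f_j$ and $O(N)$ operations. This gives 1).

A new function vanishes at all earlier evaluation points. Had it been present from the start, it would have had zero allowance and no influence so far. The run therefore coincides with a run on the final list. The probability bound of the lemma holds conditionally on the past. Hence, with probability at least $1-\delta$, the deterministic argument for Theorem 1 applies to all nonnegative combinations of the final list.

Take a separable $\Phi$, with modulus $\omega$ and $\Lambda=T^2E_T(\Phi)$. Let $c_j$ be the final records, and let $\varphi_j'$ denote the left derivative. Define $\hat\varphi_j$ to equal $\varphi_j$ up to $c_j$ and to continue linearly with slope $\varphi_j'(c_j)$. Define $\tilde\varphi_j$ to interpolate $\hat\varphi_j$ linearly between the nodes and to equal it outside $[0,c_j]$. Denote the resulting penalties by $\hat\Phi$ and $\tilde\Phi$.

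The penalty $\tilde\Phi$ is a nonnegative combination of the final list. Each $\varphi_j-\hat\varphi_j$ is convex and nondecreasing, so $\Phi-\hat\Phi$ is convex. Consequently $E_T(\hat\Phi)\le E_T(\Phi)$.

If $c_j>0$, then $c_j=f_j(x)$ for some $x\in M$, and convexity gives $f_j(2x-x^*)\ge2c_j$. Inequality (4) holds for any penalty, so

$$c_j\varphi_j'(c_j)\le\varphi_j(2c_j)\le\Phi(2x-x^*)\le\omega(1)+2\Phi(x)\le12\Lambda .$$

Adjacent nodes are at most $c_j/(12mT^3)$ apart. Therefore, everywhere,

$$0\le\tilde\Phi-\hat\Phi\le\Lambda/T^3=E_T(\Phi)/T .$$

It follows that $E_T(\tilde\Phi)\le3E_T(\Phi)$. Since $\log N=O(\ell)$, inequality (1) holds for $\tilde\Phi$ when $C_2$ is large enough. Finally, $\bar x$ is an evaluation point, so $\Phi(\bar x)=\hat\Phi(\bar x)\le\tilde\Phi(\bar x)$. The theorem is proved.

Below, $\tilde O$ hides powers of $\ell$. In Corollaries 1 and 2, $\bar x$ is the output of a successful lengthened run. It costs $\tilde O(T)$ evaluations and products and satisfies (1) whenever $E_T(\Phi)\le\varepsilon$. In these two corollaries we also assume that multipliers $u\ge0$ exist, for example under Slater's condition, so that

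$$f_0(x)\le f^*+\sum_ju_jf_j(x)_+\qquad(x\in M). \tag{16}$$

**Corollary 1.** *For every separable penalty with $E_T(\Phi)\le\varepsilon$,*

$$\Phi(\bar x)\le B+2\varepsilon,\qquad-\varepsilon\le f_0(\bar x)-f^*\le B+\varepsilon,$$

*where $B=\sum_j\sup_{t\ge0}[2u_jt-\varphi_j(t)]$. For the quadratic penalty $B=\sum u_j^2/K_j$. For the linear penalty with $K_j\ge2u_j$, $B=0$.*

Indeed, (1) and (16) give $\Phi(\bar x)-\varepsilon\le f_0(\bar x)-f^*\le(\Phi(\bar x)+B)/2$. For the two penalties of [1], the cheaper method of Theorem 1 suffices.

**Corollary 2.** *Let $v\ge u$. Suppose that $f_0$ and the $f_j$ with $v_j>0$ are differentiable, and that the gradient of $f_0-\sum v_jf_j$ is $L$-Lipschitz on $D$. Let $\Gamma$ be any number for which some positive $K_j$ satisfy*

$$\sum_{v_j>0}\frac{v_j^2}{K_j}\le1,\qquad\Big\|\sum_{v_j>0}K_j\nabla f_j(x)\nabla f_j(x)^{\mathsf T}\Big\|\le\Gamma^2\quad(x\in D).$$

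*If $T\ge2R(\sqrt{L/\varepsilon}+\Gamma/\varepsilon)$, then*

$$|f_0(\bar x)-f^*|\le2\varepsilon,\qquad\sum_jv_jf_j(\bar x)_+\le2\varepsilon .$$

*This holds simultaneously for all such $v$ and $K$.*

*Proof.* If $v_j=0$, take $\varphi_j=0$. Otherwise take $\varphi_j(t)=K_jt_+^2/\varepsilon$ until its slope reaches $2v_j$, and continue linearly. Then $0\le\varphi_j'\le2v_j$, and $\varphi_j'$ is $(2K_j/\varepsilon)$-Lipschitz. Along segments in $D$ we have $\sum K_j(f_j(x\pm d)-f_j(x))^2\le\Gamma^2\|d\|^2$. Expanding each $\varphi_j$ at $f_j(x)$ therefore gives

$$\omega(r)\le2(L+\Gamma^2/\varepsilon)r^2,$$

and so $E_T(\Phi)\le\varepsilon$. Also $\Phi\ge2\sum v_j(f_j)_+-\varepsilon$. Now combine (1) and (16). ∎

The usual Euclidean bound corresponds to equal $K_j$. The usual $\ell_1$ bound, $\Gamma=\sum v_j\sup_D\|\nabla f_j\|$, is another admissible choice. Corollary 2 attains the best choice without knowing it, and constraints with $v_j=0$ may be arbitrary convex functions.

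The gain persists after the constraints are normalized. Take $m/2$ linear constraints with orthonormal normals and multipliers $\sqrt{2/m}$, and $m/2$ inactive ones with a common unit normal. The Euclidean bound using the full Jacobian and the $\ell_1$ bound are both at least $\sqrt{m/2}$. Yet $\Gamma=2$ is admissible for every $v=u+e_j$, where $e_j$ is a coordinate vector, and these $v$ control every constraint.

**Corollary 3.** *Let $X=\{x\in\mathbb R^n:f_j(x)\le0\text{ for all }j\}$ be nonempty. Suppose some unknown separable penalty has an $L$-Lipschitz gradient on $\mathbb R^n$ and satisfies $\Phi\ge\mu\operatorname{dist}^2(\cdot,X)$ with $\mu>0$. Given $\kappa\ge\max(1,L/\mu)$, a point $x_0$ and $\rho\ge\operatorname{dist}(x_0,X)$, one can find a point within $\rho/2$ of $X$ with probability at least $1-\delta$, using $\tilde O(\sqrt\kappa)$ evaluations and products.*

*Proof.* Take $f_0=0$, $\varepsilon=1$ and $T=\lceil4\sqrt\kappa\rceil$, and let $M$ be the ball of radius $\rho$ about $x_0$. A lengthened run gives (1) for the penalty $T^2\Phi/(4L\rho^2)$. Thus $\mu\operatorname{dist}^2(\bar x,X)\le4L\rho^2/T^2\le\mu\rho^2/4$. ∎

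Repetition gives linear convergence for nonlinear convex systems, at the accelerated rate of the best separable penalty up to logarithmic factors. Unlike [9], the method does not output a reusable scaling.

**Remark.** Inequality (1) compares $\bar x$ with $f^*$. We do not assert that $\bar x$ is $\varepsilon$-optimal for each penalized problem.

Apart from logarithms, the dependence on $T$ cannot be improved in high dimension, already when there are no constraints [16]. Some restriction on the penalties is also necessary. For a nonsingular system $Ax=b$, the function $\|A^{-1}(Ax-b)\|^2$ is a perfectly conditioned convex function of the residuals. Covering such nonseparable penalties would solve linear systems to polynomial accuracy with polylogarithmically many products, contrary to the lower bound in [17].

**III.** One reason given in [1] for leaving some constraints in $M$ is that a special algorithm may be available for them. The present method can use such an algorithm in place of the projection.

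The proof needs (9) only up to an additive error $1/(8T)$. This changes $9/8$ to $5/4$ and leaves (10) valid. The conditional gradient method, applied to the projection problem, reaches that accuracy after $O(T)$ linear optimizations over $M$ [18]. Theorems 1 and 2 therefore hold with the projections replaced by $O(T^2)$ linear optimizations and $O(nT^2)$ additional operations. The numbers of evaluations and products are unchanged.

The powers of $\ell$ have not been optimized, and no numerical experiments are reported.
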